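\documentclass[preprint]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}[thm]{Definition}
\newproof{proof}{Proof}

\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Fusion Frames That Are Optimal for Every Number of Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Parseval encodings of $\C^{kr}$ by $n$ packets of $r$ coefficients. We prove a lower bound for the worst-case error under $m$ packet erasures which does not depend on $r$, and we characterize equality. For ordinary frames ($r=1$) with $k\geq2$, the bound is never attained when $4\leq m\leq n-k$. We show that there are exceptional fusion frames which attain it for every $m$ at once. For $k=3$ and $n=7$ they exist if and only if $12$ divides $r$, and for $k=3$ and $n=8,9$ the least possible $r$ is $24$. Equivalently, $12$, $24$ and $24$ are the least powers of the cubic elementary symmetric polynomial in $7$, $8$ and $9$ variables that have definite Hermitian determinantal representations. Our results settle existence for all $k$ and $r$ when $n\leq7$.
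\end{abstract}

\maketitle

%*********************************************************************
\section{Introduction}
%*********************************************************************

Equiangular tight frames, when they exist, give the best protection against two erasures \cite{HP}. The search for equally good frames for more erasures has met a strong obstruction. Bodmann and Paulsen \cite{BP} showed that a real equiangular tight frame which treats all triples of erasures alike is trivial. Hoffman and Solazzo \cite{HS} proved that the non-trivial complex ones come from skew-symmetric conference matrices, and so have redundancy two. They also proved that none of these with more than four vectors treats all quadruples alike. Sarvotham and Baraniuk \cite{SB} found a lower bound for the error under $m$ erasures whose equality case is exactly this kind of uniformity.

In this paper we show that the obstruction can be overcome if coefficients are sent, and lost, in packets of size $r$. This is the setting of fusion frames, where Bodmann \cite{Bod} proved that equi-isoclinic tight fusion frames are optimal for two erasures. We extend the bound of \cite{SB} to every $r$, and call a fusion frame {\it perfect} if it attains the bound for every $m$. A perfect fusion frame minimizes the worst-case error for each number of erasures, among all Parseval encodings of its size.

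Let the space have dimension $kr$, and let there be $n$ packets. The cases $k=1,n-1$ are trivial, and for $k=2,n-2$ the classical Radon--Hurwitz configurations \cite{LS,FGI} turn out to be perfect. Our main result, Theorem \ref{main}, concerns $k=3$ and $k=n-3$. There the least packet size of a perfect fusion frame is as follows.
$$
\begin{array}{c|cccc}
n&6&7&8&9\\ \hline
\text{least } r&2&12&24&24
\end{array}
$$
For example, there are nine subspaces of dimension $24$ in $\C^{72}$ which are optimal for every number of erasures. The factor $12$ is forced whenever $3\leq k\leq n-3$ and $n\geq7$. We do not decide existence for $k=3$ and $n\geq10$, nor for $4\leq k\leq n-4$.

Perfect fusion frames are equivalent to definite Hermitian determinantal representations of powers of the elementary symmetric polynomial $\sigma_k(x_1,\dots,x_n)$. For $2\leq k\leq n-2$, this polynomial has no real symmetric definite representation \cite{KPV}, although some polynomial multiple of it does \cite{Br}. Clifford algebras represent powers of $\sigma_2$ \cite{NT}. We know of no earlier representation of a power of $\sigma_k$ with $3\leq k\leq n-3$ and $n\geq7$.

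Section 2 fixes notation and introduces {\it unimodular} lists of matrices. Section 3 contains the bound, the classification and the constructions.

%*********************************************************************
\section{Preliminaries}
%*********************************************************************

Throughout, $n,k,r$ are positive integers with $k<n$.

\begin{defn}
An {\bf $(n,k,r)$-frame} is a list $F=(f_1,\dots,f_n)$ of complex $kr\times r$ matrices with $\sum_i f_if_i^*=I$. Its analysis operator is the isometry $V=[f_1\ \cdots\ f_n]^*$. Let $\mathcal D_m$ be the set of block diagonal matrices with $m$ blocks equal to $I_r$ and $n-m$ blocks equal to $0$, and put
$$
e_m^\infty(F)=\max\{\|V^*DV\|:D\in\mathcal D_m\}.
$$
\end{defn}

For $r=1$ this is the error studied in \cite{HP,BP,HS}. Following \cite{HS}, $F$ is {\bf $m$-uniform} if $\|V^*DV\|$ is constant on $\mathcal D_m$, and {\bf completely $m$-uniform} if it is $\ell$-uniform for all $\ell\leq m$. The Gram matrix $P=VV^*$ is a projection with blocks $P_{ij}=f_i^*f_j$. We call $F$ an {\bf equi-isoclinic tight fusion frame} if
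$$
P=\tfrac kn I+c_{n,k}Q,\qquad c_{n,k}=\sqrt{\tfrac{k(n-k)}{n^2(n-1)}},
$$
where $Q$ has zero diagonal blocks and unitary off-diagonal blocks.

For a Hermitian block matrix $X$, let $X_T$ be its compression to the blocks indexed by $T$. Thus $e_m^\infty(F)=\max_{|S|=m}\|P_S\|$. We write $\tau=\frac1r\operatorname{tr}$. If $X_T$ is invertible and $i\notin T$, we have the Schur complement
$$
X[i|T]=X_{ii}-X_{iT}X_T^{-1}X_{Ti}.
$$
Its determinant is $\det X_{T\cup\{i\}}/\det X_T$, and when it is invertible its inverse is the $(i,i)$ block of $X_{T\cup\{i\}}^{-1}$. If $X_{ij}=f_i^*f_j$, then $X[i|T]=f_i^*NN^*f_i$, where $N$ is an isometry onto the orthogonal complement of the ranges of the $f_t$, $t\in T$.

Define monic polynomials $q_0,\dots,q_n$ by
\begin{equation}\label{gen}
\sum_j\binom nj q_j(x)t^j=(1+xt)^{n-k}\,(1+(x-1)t)^k .
\end{equation}
Then $q_j$ is a multiple of the $(n-j)$th derivative of $x^{n-k}(x-1)^k$. So its zeros are real and $q_j'=jq_{j-1}$. Taking the logarithmic derivative of (\ref{gen}) in $t$ gives
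\begin{equation}\label{rec}
(n-j)q_{j+1}=\big((n-2j)x-k+j\big)q_j-jx(1-x)q_{j-1}.
\end{equation}
Let $\rho_m$ be the largest zero of $q_m$. For example, $\rho_1=k/n$ and $\rho_2=k/n+c_{n,k}$. By (\ref{gen}), $\rho_m<1$ when $m\leq n-k$. When $m>n-k$ we have $\rho_m=1=e_m^\infty(F)$ for every $F$, because $I-P$ has rank $(n-k)r$.

The next definition is the matrix version of the quaternionic unimodular matrices of Pendavingh and van Zwam \cite{PZ}.

\begin{defn}
A list $f_1,\dots,f_n$ of $kr\times r$ matrices is {\bf unimodular} if, for every set $S$ of $k$ indices, the matrix $f_S=[f_i]_{i\in S}$ is invertible and all $r\times r$ blocks of $f_S^{-1}f_j$, $j\notin S$, are unitary.
\end{defn}

Two lists are {\bf equivalent} if they differ by one invertible left factor and by a unitary right factor on each member. Equivalence preserves unimodularity. Multiplying by $(\sum f_if_i^*)^{-1/2}$ shows that every unimodular list is equivalent to an $(n,k,r)$-frame. It is also equivalent to a list in {\bf normal form} $[\,I\ A\,]$, where every block in the first block row and first block column of $A$ is $I_r$.

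Three further operations preserve unimodularity. We may delete a member, provided more than $k$ remain. We may form the {\bf contraction} $F/l$, by applying to the other members a surjection $\C^{kr}\to\C^{(k-1)r}$ whose kernel is the range of $f_l$. Finally, we may pass to the {\bf complement}, the $(n,n-k,r)$-frame with Gram matrix $I-P$. Indeed, if the list is $[\,I\ A\,]$ relative to the basis $S$, then its complement is $[\,-A^*\ I\,]$ relative to the basis $S^c$.

We regard the quaternions $\HH$, with units $\qi,\qj,\qk$, as $2\times2$ complex matrices. Thus $\det h=|h|^2$ and $\frac12\operatorname{tr}h=\re h$. All determinants are complex determinants. We write $\{x,y\}=xy+yx$ and identify scalars with multiples of $I$.

%*********************************************************************
\section{Results}
%*********************************************************************

For $r=1$, the inequality below is in \cite[Theorem 7]{SB}. It is proved there by summing the characteristic polynomials of the $P_S$. For $r>1$ that sum is not determined by $n$, $k$ and $r$, so we average Schur complements instead.

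\begin{thm}\label{bound}
Let $F$ be an $(n,k,r)$-frame and let $1\leq m\leq n-k$. Then
$$
e_m^\infty(F)\geq\rho_m .
$$
Equality holds if and only if $\det(xI-P_S)=q_{|S|}(x)^r$ for all $S$ with $|S|\leq m$. In that case, as an identity of rational functions,
\begin{equation}\label{scalar}
(xI-P)[i|T]=\frac{q_{j+1}(x)}{q_j(x)}\,I_r\qquad(|T|=j<m,\ i\notin T).
\end{equation}
\end{thm}

\begin{proof}
Since $\rho_m<1$, we may assume that $e_m^\infty(F)<1$. Let $e_m^\infty(F)\leq\lambda<1$ and put $X=\lambda I-P$. Then $\lambda>0$ and $X^2=(2\lambda-1)X+\lambda(1-\lambda)I$. Suppose that $|T|=j<m$ and $X_T$ is invertible. Since $\sum_{i\notin T}X_{Ti}X_{iT}=(X^2)_T-X_T^2$, we obtain
\begin{equation}\label{sum}
\sum_{i\notin T}\tau(X[i|T])=(n-2j)\lambda-k+j-\lambda(1-\lambda)\,\tau(X_T^{-1}).
\end{equation}
For $\lambda>e_m^\infty(F)$ the left side is positive. So $\tau(X_T^{-1})$ stays bounded as $\lambda$ decreases to $e_m^\infty(F)$, and $X_T$ is positive definite at the endpoint too.

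Let $s_j$ be the average of $\tau(X[i|T])$ over all $|T|=j-1$ and $i\notin T$. Then $s_1=q_1(\lambda)$, $s_j>0$ for $j<m$, and $s_m\geq0$. The last inequality is strict if $\lambda>e_m^\infty(F)$. Now
$$
\tau(X_T^{-1})=\sum_{t\in T}\tau\big(X[t|T\setminus\{t\}]^{-1}\big).
$$
Average (\ref{sum}) over $T$, and apply the inequality of arithmetic and harmonic means to the eigenvalues of all these Schur complements. This gives
\begin{equation}\label{ineq}
(n-j)s_{j+1}\leq(n-2j)\lambda-k+j-\frac{j\lambda(1-\lambda)}{s_j}\qquad(1\leq j<m).
\end{equation}
By (\ref{rec}) and induction, $q_{j-1}(\lambda)>0$ and $s_j\leq q_j(\lambda)/q_{j-1}(\lambda)$ for $j\leq m$. Hence $q_m$ is positive on $(e_m^\infty(F),1)$, which proves the bound.

The determinant condition clearly implies equality. Conversely, let $\lambda=e_m^\infty(F)=\rho_m$. Then $0\leq s_m\leq q_m(\lambda)/q_{m-1}(\lambda)=0$. The right side of (\ref{ineq}) is strictly increasing in $s_j$, so every inequality in the induction is an equality. Equality of the means, together with $s_m=0$, gives (\ref{scalar}) at $x=\lambda$.

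It remains to vary $x$. Fix $S$ with $|S|\leq m$. Call a Hermitian block matrix $Y$ on $S$ {\it scalar} if $Y_T$ is invertible and $Y[i|T]$ is a scalar whenever $T\subset S$ and $i\in S\setminus T$. For distinct $a,i\in S\setminus T$, the Schur complement of $Y_T$ in $Y_{T\cup\{a,i\}}$ then has the form
$$
\begin{bmatrix}s&B\\B^*&s'\end{bmatrix},\qquad B^*B=BB^*=b,
$$
with scalars $s,s'\neq0$ and $b$. Let $y_T$ be the product of the successive Schur complements along an ordering of $T$, so that $\det Y_T=y_T^r$. The two orders of $a,i$ both contribute $ss'-b$, so $y_T$ does not depend on the ordering.

Adding a small real number $t$ to $Y_{aa}$ only replaces $s$ by $s+t$ in this matrix. So $Y$ stays scalar, and $y_T$ becomes $y_T+t\,y_{T\setminus\{a\}}$ for $a\in T$. Start from $Y=X_S$, where $y_T=q_{|T|}(\lambda)$, and do this for every $a\in S$. For $|T|=j$ the new value of $y_T$ is
$$
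\sum_\ell\binom j\ell q_\ell(\lambda)t^{j-\ell}=q_j(\lambda+t).
$$
Both asserted identities therefore hold near $\lambda$, and hence identically.
\end{proof}

In particular, a frame which attains the bound for $m$ attains it for every smaller number of erasures. If $m\geq2$, it is an equi-isoclinic tight fusion frame. For ordinary frames, this removes the word ``completely'' from the hypotheses of \cite{HS}.

\begin{cor}
If $m\leq n-k$, then every $m$-uniform $(n,k,1)$-frame is completely $m$-uniform. Hence, by \cite{HS}, if also $k\geq2$ and $m\geq3$, then $m=3$ and the frame comes from a skew-symmetric conference matrix.
\end{cor}

\begin{proof}
For $r=1$ we have $\sum_{|S|=m}\det(xI-P_S)=\binom nm q_m(x)$. So the common value of $\|P_S\|$ is a zero of $q_m$, and Theorem \ref{bound} applies.
\end{proof}

A weaker form of the four-erasure obstruction holds for every fixed $r$.

\begin{prop}
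If $2\leq k\leq n-4$ and an $(n,k,r)$-frame satisfies $e_4^\infty(F)=\rho_4$, then $n\leq2+(2+\sqrt3)^{r^2}$.
\end{prop}

\begin{proof}
Write $P=\frac knI+c_{n,k}Q$, and choose unitary right factors so that $Q_{1j}=I$ for $j>1$. All other indices below exceed $1$. Expand (\ref{scalar}) at $x=\infty$ with $i=1$. For $|T|\leq3$, it shows that the sum of all blocks of $Q_T$ is a scalar depending only on $|T|$, and likewise for $Q_T^2$.

Taking $|T|=2$ gives $Q_{ij}=\gamma+K_{ij}$ with $\gamma$ real and $K_{ij}^*=K_{ji}=-K_{ij}$. Also $K_{ij}^*K_{ij}=s^2$, where $s=\sqrt{1-\gamma^2}$. If $s=0$ then $k\in\{1,n-1\}$, so $s>0$. Since $Q^2$ is a real combination of $Q$ and $I$, its $(i,1)$ block gives $\sum_jK_{ij}=0$.

For $T=\{i,j,l\}$, the blocks of $Q_T^2$ sum to $12\gamma^2+9s^2-L^*L$, where $L=K_{ij}+K_{jl}+K_{li}$. Thus $L^*L$ is a constant scalar. Put $K_{ii}=0$ and sum $L^*L$ over all triples of indices. Triples with a repeated index contribute $0$, and the cross terms cancel, so $L^*L=3s^2(n-1)/(n-3)$. Therefore $\|K_{ij}-K_{il}\|\geq(\sqrt3-1)s$. For fixed $i$, the $n-2$ matrices $K_{ij}$ lie on the sphere of radius $s$ in a real normed space of dimension $r^2$. Comparing volumes of balls gives the result.
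\end{proof}

\begin{defn}
An $(n,k,r)$-frame is {\bf perfect} if $e_m^\infty(F)=\rho_m$ for every $m$.
\end{defn}

The implication (2)$\Rightarrow$(3) below is a matrix-tree theorem. Its quaternionic version is in \cite{PZ}. Our proof adapts Kirchhoff's expression of a projection as an average over bases.

\begin{prop}\label{equiv}
For an $(n,k,r)$-frame $F$ the following are equivalent:
\begin{enumerate}
\item $F$ is perfect,
\item $F$ is unimodular,
\item $\det\big(\sum_i x_if_if_i^*\big)=\big(\sigma_k(x_1,\dots,x_n)/\binom nk\big)^r$.
\end{enumerate}
\end{prop}

\begin{proof}
Assume (1), and let $(g_i)$ be the complement of $F$. Use Theorem \ref{bound} with $m=n-k$ and $x=1$, noting that $q_j(1)>0$ for $j\leq n-k$. Any $n-k$ of the $g_i$ then form a basis, and $(I-P)[i|T]$ is one fixed positive scalar for $|T|=n-k-1$. Let $u$ be the coefficient of $g_j$ when $g_i$ is expanded in the basis $T\cup\{j\}$. Then $(I-P)[i|T]=u^*(I-P)[j|T]u$, so $u$ is unitary. Thus the complement is unimodular, and so is $F$.

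Assume (2). Take $x_i>0$ and put $X=\operatorname{diag}(x_iI_r)$ and $G=V^*XV$. Let $\iota_S$ be the inclusion of the coordinates in $S$, and set
$$
R=\frac1{\sigma_k(x)}\sum_{|S|=k}\Big(\prod_{i\in S}x_i\Big)\iota_Sf_S^{-1}.
$$
Then $V^*R=I$. For $i\neq j$, the $(j,i)$ block of $RV^*X$ is
$$
\frac{x_ix_j}{\sigma_k(x)}\sum_T\Big(\prod_{t\in T}x_t\Big)u_T.
$$
Here $T$ runs over the $(k-1)$-sets avoiding $i$ and $j$, and $u_T$ is the coefficient of $f_j$ in the expansion of $f_i$ in the basis $T\cup\{j\}$. Exchanging $i$ and $j$ replaces $u_T$ by $u_T^{-1}=u_T^*$. Hence $RV^*X$ is Hermitian, and $RG=XVR^*V=XV$. The diagonal blocks of $RV^*=XVG^{-1}V^*$ now give
$$
f_i^*G^{-1}f_i=\frac{\partial_i\sigma_k(x)}{\sigma_k(x)}\,I_r.
$$
Taking traces, $\det G$ and $\sigma_k^r$ have the same logarithmic derivatives. This proves (3).

Assume (3). Let $|S|=m$, and put $x_i=1-1/y$ on $S$ and $x_i=1$ elsewhere. Then $\det(yI-P_S)$ is the $r$th power of the average of $y^{m-|S\cap K|}(y-1)^{|S\cap K|}$ over all $k$-sets $K$. The average is the same if $K$ is fixed and $S$ varies, so it equals $q_m(y)$ by (\ref{gen}). This proves (1).
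\end{proof}

A perfect $(n,k,r)$-frame therefore exists exactly when a unimodular list does, and existence is unchanged by $k\mapsto n-k$. For $k=1$ we can take all $f_i$ equal. For $k=2$ we recover the existence condition for Radon--Hurwitz configurations \cite{LS,FGI}.

\begin{prop}\label{two}
A perfect $(n,2,r)$-frame exists if and only if $2^{\lfloor(n-3)/2\rfloor}$ divides $r$.
\end{prop}

\begin{proof}
In normal form the columns are $(1,0)$, $(0,1)$, $(1,1)$ and $(1,a_i)$ for $1\leq i\leq n-3$. The list is unimodular exactly when, modulo any one column, the others are invertible and differ by unitary right factors. This says that $a_i$, $a_i-1$ and $a_i-a_j$ are unitary for $i\neq j$. Equivalently,
\begin{equation}\label{cliff}
a_i=\tfrac12(1+\alpha_i),\qquad\alpha_i^*=-\alpha_i,\qquad\alpha_i^2=-3,\qquad\{\alpha_i,\alpha_j\}=-2\quad(i\neq j).
\end{equation}
These relations define the Clifford algebra of a definite form of rank $n-3$. Its irreducible complex representations have dimension $2^{\lfloor(n-3)/2\rfloor}$.
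\end{proof}

We now come to the main theorem.

\begin{thm}\label{main}
Let $k=3$ or $k=n-3$.
\begin{enumerate}
\item For $n=6$, a perfect $(n,k,r)$-frame exists if and only if $r$ is even.
\item For $n=7$, one exists if and only if $12$ divides $r$.
\item For $n=8$ and $n=9$, one exists whenever $24$ divides $r$, and none exists with $r<24$.
\end{enumerate}
\end{thm}

The proof uses six lemmas, in all of which $k=3$. The idea is that a unimodular list of five members is rigid, and has just six quaternionic extensions. An arbitrary extension is a direct sum of these six. The problem then becomes one about the relative position of several orthogonal decompositions of a single space.

\begin{lem}\label{crit}
Let $F$ be a list of at least four injective $3r\times r$ matrices. Suppose that every four indices include two indices $l$ for which $F/l$ is unimodular. Then $F$ is unimodular.
\end{lem}

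\begin{proof}
Take four indices $l,l',i,j$ with $F/l$ and $F/l'$ unimodular. The first condition shows that $f_l,f_i,f_j$ form a basis, and that $f_{l'}=f_lu_l+f_iu_i+f_ju_j$ with $u_i,u_j$ unitary. The second shows that $u_lu_i^{-1}$ is unitary. So the relation among these four members has unitary coefficients, and any three of them form a basis.
\end{proof}

A {\bf base} is a unimodular list of five members. An {\bf extension} is a sixth member which keeps the list unimodular. A {\bf resolution} of a Hilbert space $W$ is a list $E=(E_1,\dots,E_6)$ of mutually orthogonal projections, some possibly zero, with sum $I$.

\begin{lem}\label{six}
Up to equivalence, a base has $\C^r=\C^2\otimes W$ and members $v_l\otimes I_W$, for five fixed columns $v_l\in\HH^3$. There are six columns $p_s\in\HH^3$ such that its extensions are, up to unitary right factors, exactly the matrices $\sum_s p_s\otimes E_s$, where $E$ is a resolution of $W$.
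\end{lem}

\begin{proof}
Write the base and a possible extension in normal form:
$$
\begin{bmatrix}1&0&0&1&1&1\\0&1&0&1&a&a'\\0&0&1&1&b&b'\end{bmatrix}.
$$
Contract each of the first four columns, and use the identity $a-1=-a^{-1}$, which follows from (\ref{cliff}). By Lemma \ref{crit}, the list is unimodular if and only if each of the pairs
$$
(a,a'),\qquad(b,b'),\qquad(ba^{-1},b'a'^{-1}),\qquad(b^{-1}a,b'^{-1}a')
$$
satisfies (\ref{cliff}). Put $a=\frac12(1+\alpha)$, $b=\frac12(1+\beta)$, $z=\beta-\alpha$ and $w=\frac12(\alpha\beta-\beta\alpha)$, and likewise with primes. The Hermitian part of $ba^{-1}$ is $\frac12$ exactly when $\{\alpha,\beta\}=-2$. In that case $ba^{-1}=\frac14(2+w+z)$ and $b^{-1}a=\frac14(2+w-z)$. So the conditions are that $\alpha,\beta,\alpha',\beta'$ are skew-Hermitian with square $-3$, and
\begin{gather}
\{\alpha,\beta\}=\{\alpha',\beta'\}=\{\alpha,\alpha'\}=\{\beta,\beta'\}=-2,\label{c1}\\
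\{z,w'\}+\{w,z'\}=0,\qquad\{z,z'\}+\{w,w'\}=-8.\label{c2}
\end{gather}

The matrices $\alpha,\beta$ generate a copy of $M_2(\C)$. So we may take $\C^r=\C^2\otimes W$ and
$$
\alpha=\qi+\qj+\qk,\qquad\beta=\qi+\qj-\qk .
$$
Put $u=-\frac12\{\alpha,\beta'\}$ and $v=-\frac12\{\beta,\alpha'\}$. The Hermitian matrix $u$ commutes with $\alpha$ and $\beta'$, because their squares are scalar. It commutes with $\beta$ and $\alpha'$, because each of these has a scalar anticommutator with both $\alpha$ and $\beta'$. Likewise $v$ commutes with all four.

Restrict to a joint eigenspace of $u$ and $v$. There the real span of the four matrices is a Euclidean space in which $\{x,y\}=-2\langle x,y\rangle$. In Clifford notation, the first equation of (\ref{c2}) reads
$$
(\beta-\alpha)\wedge(\alpha'-\alpha)\wedge(\beta'-\alpha)=0 .
$$
A wedge product of independent vectors is invertible, so the four points are coplanar. Their span thus has dimension at most three. The second equation of (\ref{c2}) then becomes $-2(2-u-v)-2(1-uv)=-8$, that is,
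\begin{equation}\label{uv}
(u+1)(v+1)=0 .
\end{equation}
A unit vector of the span orthogonal to $\alpha$ and $\beta$ anticommutes with both. So it equals $\frac1{\sqrt2}(\qi-\qj)\otimes\epsilon$ for a Hermitian involution $\epsilon$. After splitting by the eigenspaces of $\epsilon$, we may assume that $\alpha',\beta'\in\HH$.

The points $\alpha,\beta,\beta',\alpha'$ lie on a circle, and in this cyclic order their consecutive distances all equal $2$. So they form a square, or $\beta'=\alpha$, or $\alpha'=\beta$. Put $\alpha_\pm=\pm(\qi-\qj)+\qk$ and $\beta_\pm=\pm(\qi-\qj)-\qk$. With (\ref{uv}), the three cases give
\begin{equation}\label{sixlist}
(\alpha',\beta')=(\alpha_\pm,\beta_\pm),\quad(\alpha_\pm,\alpha),\quad(\beta,\beta_\pm),
\end{equation}
where the signs in the first pair agree. Conversely, these six pairs satisfy (\ref{c1}), coplanarity and (\ref{uv}). They define the columns $p_s=(1,a',b')$.
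\end{proof}

\begin{lem}\label{match}
The edges of the complete graph on $\{1,\dots,6\}$ split into five perfect matchings $M_1,\dots,M_5$ with the following property. Let $F$ consist of a base and some extensions, and let $l\leq5$. Then $F/l$ is unimodular if and only if the resolutions $E,E'$ of any two of the extensions satisfy
\begin{equation}\label{star}
\sum_{\{s,t\}\in M_l}\{E_s+E_t,\,E'_s+E'_t\}=I .
\end{equation}
Moreover, $|\det[p_s\ p_t\ p_u]|=4\,|\det[v_1\ v_2\ v_3]|$ for distinct $s,t,u$.
\end{lem}

\begin{proof}
Let $M_l$ consist of the pairs $\{s,t\}$ for which $v_l,p_s,p_t$ are dependent. First take $l=3$. Then $\{s,t\}\in M_3$ exactly when $p_s$ and $p_t$ have the same $\alpha'$. In (\ref{sixlist}), $\alpha'$ takes each of the values $\alpha-2\qi$, $\alpha-2\qj$, $\alpha-2\qk$ twice, so $M_3$ is a perfect matching.

Let $\Pi_1,\Pi_2,\Pi_3$ be the corresponding sums $E_s+E_t$. The extension given by $E$ has
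$$
\alpha'=\qi\otimes(1-2\Pi_1)+\qj\otimes(1-2\Pi_2)+\qk\otimes(1-2\Pi_3).
$$
By (\ref{cliff}), $F/3$ is unimodular exactly when any two such matrices have anticommutator $-2$. Comparing coefficients of $1,\qi,\qj,\qk$, this means that $\sum_a\{\Pi_a,\Pi'_a\}=I$ and $[\Pi_a,\Pi'_b]=[\Pi_b,\Pi'_a]$. The first equation is (\ref{star}). Written in blocks, it says that
\begin{equation}\label{blocks}
\Pi_a\Pi'_a\Pi_a=\tfrac12\Pi_a,\qquad\Pi_a\Pi'_c\Pi_b=0\qquad(a,b,c\text{ distinct}).
\end{equation}
These relations make every block of $[\Pi_a,\Pi'_b]-[\Pi_b,\Pi'_a]$ vanish, so the second equation is redundant.

If $\{s,t\}\in M_3$, subtract $p_s$ from $p_t$ and from $p_u$. The matrix $[p_s\ p_u-p_s\ p_t-p_s]$ is triangular, with diagonal entries of moduli $1,\sqrt2,\sqrt2$. This gives the determinant formula.

For any other $l$, move $v_l$ to the third position and restore the normal form. This can be done with a quaternionic left factor and unit quaternions on the right. By Lemma \ref{six}, it permutes the $p_s$ up to unit right factors $u_s$. An extension is then changed only by this relabeling and by the unitary right factor $\sum_s u_s\otimes E_s$. So the same conclusions hold for every $l$.

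Finally, an edge $\{s,t\}$ in both $M_l$ and $M_{l'}$ would make $v_l,v_{l'},p_s$ dependent. So the five matchings are disjoint, and they cover all $15$ edges.
\end{proof}

Call two resolutions {\bf compatible} if (\ref{star}) holds for all five matchings. By (\ref{blocks}), the relation for $M_l$ is equivalent to the following three conditions:
\begin{enumerate}
\item[(i)] $E_s(E'_s+E'_t)E_s=\frac12E_s$ for $\{s,t\}\in M_l$;
\item[(ii)] $E_s(E'_s+E'_t)E_t=0$ for $\{s,t\}\in M_l$;
\item[(iii)] $E_s(E'_u+E'_v)E_t=0$ for distinct $s,t,u,v$ with $\{u,v\}\in M_l$ and $\{s,t\}\notin M_l$.
\end{enumerate}

\begin{lem}\label{four}
Suppose that $E,E'$ satisfy (\ref{star}) for four of the matchings, and let $s\mapsto s^*$ be the fifth. Then $W=W_0\oplus W_1$, where both summands reduce $E$ and $E'$, and the following hold.
\begin{enumerate}
\item On $W_0$ we have $E_s+E_{s^*}=E'_s+E'_{s^*}$ for all $s$.
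\item On $W_1$ the resolutions are compatible, $E_sE'_sE_s=\frac38E_s$, and $E_sE'_tE_s=\frac18E_s$ for $t\neq s$. All twelve projections have the same rank on $W_1$.
\end{enumerate}
If $E$ and $E'$ are compatible, then $W_0=0$, and so $6$ divides $\dim W$.
\end{lem}

\begin{proof}
Put $Z=\frac12I-\sum_sE_sE'_sE_s$. Condition (i) and $\sum_tE'_t=I$ give $E_sE'_tE_s=\phi_{st}(Z)E_s$, where
$$
\phi_{ss}(Z)=\tfrac12-Z,\qquad\phi_{ss^*}(Z)=\tfrac12-3Z,\qquad\phi_{st}(Z)=Z\ \text{ otherwise}.
$$
Relation (\ref{star}) is symmetric in $E$ and $E'$. So, with $Z'$ defined symmetrically, we also have $E'_tE_sE'_t=E'_t\phi_{st}(Z')$. Evaluating $E_sE'_tE_sE'_t$ in both ways gives $ZE_sE'_t=E_sE'_tZ'$. Summing over $s,t$ gives $Z=Z'$. Hence $Z$ commutes with both resolutions.

Fix $s\neq t$. On the other four vertices, the edges outside the matching through $\{s,t\}$ form a $4$-cycle, with one edge from each other matching. Condition (iii) holds for at least three of these edges. So $E_sE'_uE_t$ only changes sign as $u$ moves one step around the cycle. This gives (iii) for the fourth edge. It also gives (ii), since $\sum_uE_sE'_uE_t=0$.

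Now take $t\notin\{s,s^*\}$ and $u\notin\{s,s^*,t,t^*\}$. Multiplying each side of $E_sE'_uE_t=\pm E_sE'_{s^*}E_t$ by its adjoint gives $Z^2E_s=Z(\frac12-3Z)E_s$. So the only possible eigenvalues of $Z$ are $0$ and $\frac18$. Let $W_0$ and $W_1$ be the eigenspaces.

On $W_0$ we have $E_sE'_t=0$ for $t\notin\{s,s^*\}$, which proves (1). On $W_1$ the values of $\phi_{st}$ are as stated, and (i) holds for the fifth matching. These values and their symmetric versions force equal ranks. Finally, (\ref{star}) for the fifth matching reads $2I=I$ on $W_0$, which proves the last assertion.
\end{proof}

By Lemmas \ref{crit} and \ref{match}, a base with two extensions is unimodular exactly when their resolutions are compatible. With more extensions, it is enough to check one further number for each triple. We regard operators on $W$ as operators on $\C^2\otimes W$, so that $\tau$ is their normalized trace.

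\begin{lem}\label{triple}
Let $F$ consist of a base and extensions $f_x$ whose resolutions $E^x$ are pairwise compatible. Suppose that
\begin{equation}\label{three}
\re\sum_s\tau(E^x_sE^y_sE^z_s)=\tfrac3{16}
\end{equation}
for all distinct $x,y,z$. Then $F$ is unimodular.
\end{lem}

\begin{proof}
Apply a quaternionic left factor so that $\sum_{l\leq5}v_lv_l^*=I$. Let $G$ be the Gram matrix of $F$. The base together with $f_x,f_y$ is unimodular, so Proposition \ref{equiv} gives
$$
\det(I+\xi f_xf_x^*+\eta f_yf_y^*)=\big(1+\xi+\eta+\tfrac12\xi\eta\big)^r.
$$
Hence $G_{xx}=I$ and $G_{xy}^*G_{xy}=\frac12I$. The same proposition with $r=2$ gives $\|p_s\|=1$ and $|\det[v_1\ v_2\ v_3]|=\frac1{10}$. Inverting $G_{\{x,y\}}$, we find that $H=G[z|\{x,y\}]$ satisfies
$$
\tfrac12\tau(H)=1-\tau(G_{xy}G_{yx})-\tau(G_{yz}G_{zy})-\tau(G_{zx}G_{xz})+2\re\tau(G_{xy}G_{yz}G_{zx}).
$$
Substituting $G_{xy}=\sum_{s,t}p_s^*p_t\otimes E^x_sE^y_t$ turns the right side into
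$$
\sum_{s,t,u}\Delta_{stu}\re\tau(E^x_sE^y_tE^z_u),
$$
where
$$
\Delta_{stu}=1-|p_s^*p_t|^2-|p_t^*p_u|^2-|p_u^*p_s|^2+2\re(p_s^*p_t\,p_t^*p_u\,p_u^*p_s).
$$
Gram--Schmidt orthogonalization in $\HH^3$ shows that $\Delta_{stu}=|\det[p_s\ p_t\ p_u]|$. By Lemma \ref{match}, this is $\frac25$ for distinct $s,t,u$, and it is $0$ otherwise. Lemma \ref{four} gives $\sum_s\tau(E^x_sE^y_s)=\frac38$. So inclusion--exclusion and (\ref{three}) yield
$$
\tau(H)=2\cdot\tfrac25\big(1-3\cdot\tfrac38+2\cdot\tfrac3{16}\big)=\tfrac15 .
$$

Let $N$ be an isometry onto the orthogonal complement of the ranges of $f_x$ and $f_y$. The five matrices $N^*f_l$, $l\leq5$, differ by unitary right factors, and $\sum_{l\leq5}N^*f_lf_l^*N=I$. So each $\sqrt5N^*f_l$ is unitary. Let $u$ be the coefficient of $f_1$ in the expansion of $f_z$ in the basis $f_1,f_x,f_y$. Then $H=\frac15u^*u$, and therefore $\tau(u^*u)=1$.

Now regard $f_1,f_2,f_3,f_4,f_x$ as a new base, with extensions $f_y$ and $f_z$. The contractions by $1,2,3,4$ are unimodular, so Lemma \ref{four} applies. Up to equivalence, it splits these seven matrices into two summands. On the $W_1$ summand they are unimodular. On the $W_0$ summand, the proof of Lemma \ref{match} shows that $f_y$ and $f_z$ agree modulo $f_x$. So $u$ is a partial isometry, with kernel of dimension $2\dim W_0$. Since $\tau(u^*u)=1$, we get $W_0=0$, and the seven matrices are unimodular.

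Put $F/x$ in normal form using $f_1,f_2,f_3$. Each condition in (\ref{cliff}) involves at most two further members, so all of them have now been verified. Thus every contraction of $F$ is unimodular, and Lemma \ref{crit} finishes the proof.
\end{proof}

Compatible resolutions come from the icosahedron. Let $\varphi$ be the golden ratio and let $\delta_0,\delta_1,\delta_2$ be the standard basis of $\mathbb R^3$. Its six diagonals are spanned by $\varphi\delta_j+\epsilon\delta_{j+1}$, for $j\in\mathbb Z_3$ and $\epsilon=\pm1$. These vectors have Gram matrix $\varphi(\sqrt5I+C)$, where $C$ is symmetric with zero diagonal and
$$
C_{(j,1),(j,-1)}=1,\qquad C_{(j,\epsilon),(j+1,\epsilon')}=\epsilon,\qquad C^2=5I .
$$
The $15$ pairs of diagonals span $15$ planes. These form five mutually perpendicular triples, which the rotation group permutes transitively. A partition of the edges of $K_6$ into perfect matchings is unique up to relabeling, so we may take these triples to be $M_1,\dots,M_5$. For $s,t,u,v$ as in (iii) we have
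\begin{equation}\label{alt}
C_{su}C_{tu}+C_{sv}C_{tv}=0 .
\end{equation}
This is immediate for the matching with edges $\{(j,1),(j,-1)\}$, and it follows for the others by rotation.

\begin{lem}\label{ico}
Let $U$ be a $6\times6$ unitary matrix over $\C$ or $\HH$. Suppose that $U_{st}=C_{st}\mu_s\nu_t/\sqrt8$ for $s\neq t$, where $|\mu_s|=|\nu_t|=1$. Then the resolutions given by the standard basis and by the columns of $U$ are compatible.
\end{lem}

\begin{proof}
Unitarity gives $|U_{ss}|^2=\frac38$, and hence (i). For $u\notin\{s,t\}$ we have $U_{su}\overline{U_{tu}}=C_{su}C_{tu}\mu_s\overline{\mu_t}/8$. So (iii) follows from (\ref{alt}), and (ii) follows from $C^2=5I$ and the orthogonality of the rows of $U$.
\end{proof}

\begin{proof}[of Theorem \ref{main}]
By taking complements we may assume that $k=3$. Direct sums of unimodular lists are unimodular, so the possible values of $r$ are closed under addition. Part (1) follows from Lemma \ref{six}.

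For (2), a unimodular list of seven members is the same as a compatible pair of resolutions. By Lemma \ref{four}, $r=2\dim W$ is then divisible by $12$. For $r=12$, apply Lemma \ref{ico} to $U=(\sqrt3I+iC)/\sqrt8$.

{\it Existence in (3).} By deletion, it suffices to treat $n=9$ and $r=24$. Take $W=\C^{12}$, on which $6\times6$ matrices over a second copy of $\HH$ act. Put $\omega=\qi+\qj+\qk$ and define the unitary matrix
$$
U=(3I+\omega C)/\sqrt{24}.
$$
For a triple $g=(g_0,g_1,g_2)$ of unit quaternions, let $D_g$ be the diagonal matrix with $g_j$ in positions $(j,\pm1)$. We use four resolutions, given by the standard basis and by the columns of $D_gU$ for
$$
g=(1,1,1),\qquad g=(1,\qi,\qj),\qquad g=(1,\qj,\qk).
$$
Lemma \ref{ico} shows that the standard resolution is compatible with the other three.

Put $O=8\,U^*D_{(1,\qi,\qj)}U$. Let $\theta$ be the automorphism $\qi\mapsto\qj\mapsto\qk\mapsto\qi$, which fixes $\omega$. In cyclic order, the transition matrices between the last three bases are
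\begin{equation}\label{trans}
O/8,\qquad\theta^2(O)^*/8,\qquad\theta(O)^*/8 .
\end{equation}
So it suffices to check that $O/8$ has the form required in Lemma \ref{ico}.

Write $\tilde h=\omega h\omega^{-1}$, so that $\tilde\qi=\frac23\omega-\qi$ and $\tilde\qj=\frac23\omega-\qj$. Let $g=(1,\qi,\qj)$. Multiplying out, the diagonal entry of $O$ at $(j,\pm1)$ is $d_j$, and the entry at distinct positions $s=(j,\epsilon)$, $t=(j',\epsilon')$ is $C_{st}o_{jj'}$, where
\begin{align*}
d_j&=3g_j+\tilde g_j+2\tilde g_{j+1}+2\tilde g_{j-1},\\
o_{jj}&=g_j\omega-\omega g_j+2\tilde g_{j-1}-2\tilde g_{j+1},\\
o_{j,j+1}&=g_j\omega-\omega g_{j+1}+\tilde g_{j+1}-\tilde g_j,\\
o_{j+1,j}&=g_{j+1}\omega-\omega g_j+\tilde g_{j+1}-\tilde g_j .
\end{align*}
Introduce the orthonormal quaternion units
$$
\mathbf I=\frac{\qi-\qj}{\sqrt2},\qquad\mathbf J=\frac{\qi+\qj+4\qk}{\sqrt{18}},\qquad\mathbf K=\mathbf{IJ}=\frac{-2\qi-2\qj+\qk}3 .
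$$
Then the formulas above give
$$
\frac{(o_{jj'})}{\sqrt8}=
\begin{bmatrix}
\mathbf I&\mathbf J&\frac{1-\mathbf K}{\sqrt2}\\[3pt]
\frac{\mathbf K-1}{\sqrt2}&\frac{1+\mathbf K}{\sqrt2}&\mathbf I\\[3pt]
-\mathbf J&\mathbf I&-\frac{1+\mathbf K}{\sqrt2}
\end{bmatrix}
=
\begin{bmatrix}1\\[2pt] \frac{\mathbf I-\mathbf J}{\sqrt2}\\[2pt] -\mathbf K\end{bmatrix}
\begin{bmatrix}\mathbf I&\mathbf J&\frac{1-\mathbf K}{\sqrt2}\end{bmatrix}.
$$
This is the required factorization, so the four resolutions are pairwise compatible.

It remains to check (\ref{three}). For three bases, its left side is the average over $s$ of the real part of the product of the $(s,s)$ entries of the three transition matrices. We have
$$
d_0=4+\tfrac23(\qi+\qj+4\qk),\qquad d_1=2+4\qi+2\qk,\qquad d_2=2+4\qj+2\qk .
$$
For a triple containing the standard basis, each real part is $\frac38\cdot\frac18\re(d_j\overline{g_j})$. This equals $\frac3{16}$, since $\re(d_j\overline{g_j})=4$ for every $j$. For the remaining triple we use (\ref{trans}). If $d=t+a\qi+b\qj+c\qk$, then
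$$
\re\big(d\;\theta^2(\bar d)\;\theta(\bar d)\big)=t^3+t(ab+bc+ca)+(a^3+b^3+c^3-3abc).
$$
This is $64+16+16$ for $d_0$, and $8+16+72$ for $d_1$ and $d_2$. Each real part is thus $96/8^3=\frac3{16}$. By Lemma \ref{triple}, the base and these four extensions form a unimodular list with $n=9$ and $r=24$.

{\it Non-existence in (3).} By deletion and (2), we need only exclude $n=8$ with $r=12$. In that case there are three pairwise compatible resolutions of $\C^6$, each given by an orthonormal basis. Take the first basis to be standard, and let $U$ be the matrix of another, with its columns scaled so that $U_{ss}=\sqrt{3/8}$.

By Lemma \ref{four} and (ii), $U_{st}=iC_{st}B_{st}/\sqrt8$ for $s\neq t$, where $B_{ts}=\overline{B_{st}}$ has modulus one. By (iii) and (\ref{alt}), $B_{su}B_{ut}$ does not depend on $u\notin\{s,t\}$. Conjugate by a diagonal unitary so that $B_{1t}=1$ for all $t\neq1$. Then $B_{su}=B_{tu}$ for distinct $s,t,u\neq1$. Since $B$ is Hermitian, these entries have one common value $\pm1$. After a further sign change at index $1$ if necessary, all $B_{st}$ have this value. So the basis is given by the columns of $D(\sqrt3I\pm iC)/\sqrt8$, for a diagonal unitary $D$.

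Up to complex conjugation, the transition matrix between the second and third bases is therefore $O/8$, where
$$
O=(\sqrt3I-iC)\operatorname{diag}(g_s)(\sqrt3I\pm iC),\qquad|g_s|=1 .
$$
We may assume that $\Gamma=\sum_sg_s\geq0$. Compatibility requires $|O_{ss}|^2=24$ and $|O_{st}|^2=8$. With the minus sign, $O_{ss}=4g_s-\Gamma$, and the average of $|O_{ss}|^2$ is $16-\Gamma^2/3<24$.

With the plus sign, $O_{ss}=2g_s+\Gamma$. Averaging gives $\Gamma^2=12$, and then each $g_s$ equals $(1\pm i\sqrt2)/\sqrt3$. Choose $s\neq t$ with $g_s=g_t$. Then $O_{st}=\sum_uC_{su}C_{ut}g_u$ is an integer multiple of $i\sqrt{2/3}$. Its squared modulus cannot be $8$, since $12$ is not a square.
\end{proof}

\begin{cor}
If $n\geq7$ and $3\leq k\leq n-3$, then a perfect $(n,k,r)$-frame can exist only if $12$ divides $r$.
\end{cor}

\begin{proof}
Deletions and contractions lead to a unimodular list with $n=7$ and $k\in\{3,4\}$.
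\end{proof}

\begin{cor}
There are Hermitian matrices $A_1,\dots,A_n$, with positive definite sum, such that
$$
\sigma_k(x_1,\dots,x_n)^r=\det(x_1A_1+\dots+x_nA_n)
$$
if and only if a perfect $(n,k,r)$-frame exists. For $n=7$ and $k\in\{3,4\}$, this happens exactly when $12$ divides $r$. For $n\in\{8,9\}$ and $k\in\{3,n-3\}$, the least such $r$ is $24$.
\end{cor}

\begin{proof}
A perfect frame gives such matrices by Proposition \ref{equiv}, after scaling. Conversely, the $A_i$ must have size $kr$. After a congruence we have $\sum_iA_i=I$, and the determinant becomes $(\sigma_k/\binom nk)^r$. Then $\det(yI-A_i)=\big(y^{k-1}(y-k/n)\big)^r$. So $A_i=f_if_i^*$ for a $kr\times r$ matrix $f_i$, and Proposition \ref{equiv} applies.
\end{proof}

Proposition \ref{two} and Theorem \ref{main}, with their complements, determine every triple $(n,k,r)$ with $n\leq7$ for which a perfect frame exists. For $k=3$ and $n=8,9$, the odd multiples of $12$ from $36$ on remain open. We do not know whether any $r$ works for $(n,k)=(10,3)$ or $(8,4)$. Negative answers in both cases would imply, by deletion and contraction, that Theorem \ref{main} lists all pairs $(n,k)$ with $3\leq k\leq n-3$ which admit perfect frames.

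Finally, the frames of Theorem \ref{main} with $k=3$ have a simple geometric description. In an equi-isoclinic tight fusion frame, every nonzero vector of one subspace makes the same angle with any other subspace. Setting $x=0$ in (\ref{scalar}) shows that here it also makes a fixed angle $\vartheta$ with the sum of any two other subspaces, where $\sin^2\vartheta=n/(3n-6)$. For a non-trivial equiangular tight frame, this is the equal-volume property which Hoffman and Solazzo showed to force redundancy two. With subspaces of dimension $12$ and $24$, it occurs at redundancies $7/3$, $8/3$ and $3$.

\begin{thebibliography}{99}

\bibitem{Bod} B.~G. Bodmann, Optimal linear transmission by loss-insensitive packet encoding, Appl. Comput. Harmon. Anal. 22 (2007) 274--285.

\bibitem{BP} B.~G. Bodmann, V.~I. Paulsen, Frames, graphs and erasures, Linear Algebra Appl. 404 (2005) 118--146.

\bibitem{Br} P. Br\"and\'en, Hyperbolicity cones of elementary symmetric polynomials are spectrahedral, Optim. Lett. 8 (2014) 1773--1782.

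\bibitem{FGI} M. Fickus, E. Gomez-Leos, J.~W. Iverson, Radon--Hurwitz Grassmannian codes, IEEE Trans. Inform. Theory 71 (2025).

\bibitem{HS} T.~R. Hoffman, J.~P. Solazzo, Complex equiangular tight frames and erasures, arXiv:1107.2267.

\bibitem{HP} R.~B. Holmes, V.~I. Paulsen, Optimal frames for erasures, Linear Algebra Appl. 377 (2004) 31--51.

\bibitem{KPV} M. Kummer, D. Plaumann, C. Vinzant, Hyperbolic polynomials, interlacers, and sums of squares, Math. Program. 153 (2015) 223--245.

\bibitem{LS} P.~W.~H. Lemmens, J.~J. Seidel, Equi-isoclinic subspaces of Euclidean spaces, Indag. Math. 35 (1973) 98--107.

\bibitem{NT} T. Netzer, A. Thom, Polynomials with and without determinantal representations, Linear Algebra Appl. 437 (2012) 1579--1595.

\bibitem{PZ} R.~A. Pendavingh, S.~H.~M. van Zwam, Skew partial fields, multilinear representations of matroids, and a matrix tree theorem, Adv. in Appl. Math. 50 (2013) 201--227.

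\bibitem{SB} S. Sarvotham, R.~G. Baraniuk, Deterministic bounds for restricted isometry of compressed sensing matrices, arXiv:1103.3316.

\end{thebibliography}

\end{document}
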